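# A short proof for single source unsplittable flows with arc-wise lower or upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x$ be a flow in an acyclic digraph that serves several demands from one source, and let $d_{\max}$ be the largest demand. Morell and Skutella (Math Program 192:477–496, 2022) showed that there is an unsplittable flow $y$ with $y_a \ge x_a-d_{\max}$ on every arc $a$. Earlier, Dinitz, Garg, and Goemans (Combinatorica 19:17–41, 1999) had shown that there is another one with $y_a\le x_a+d_{\max}$ on every arc. We prove both theorems by a single elementary induction of about one page, in which they differ only by a sign. The idea is to bound the flow through nodes instead of arcs, so that arcs may be split and redirected freely. The induction also yields strict inequalities, the known refinements of both theorems, and a polynomial-time algorithm.

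**Keywords** Network flow · Unsplittable flow · Rounding · Cycle canceling

**Mathematics Subject Classification** 90C27

## 1 Introduction

The integrality theorem for network flows has a familiar proof: walk along fractional arcs until a cycle closes, push flow around it, and repeat. We show that the two basic rounding theorems for single source unsplittable flows can be proved in nearly the same way. Only one more operation is needed, for the case that the walk gets stuck.

### 1.1 Problem setting and notation

Throughout, $D=(V,A)$ is an acyclic digraph, possibly with parallel arcs, and $s\in V$ is its source. There are $k\ge1$ commodities. Commodity $i$ has a destination $t_i\in V\setminus\{s\}$ and a demand $d_i>0$, and $d_{\max}:=\max_i d_i$. A *flow* is a vector $x\in\mathbb R^A_{\ge0}$ with

$$
x(\delta^{\rm in}(v))-x(\delta^{\rm out}(v))=\sum_{i:\,t_i=v}d_i\qquad\text{for all }v\in V\setminus\{s\},
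$$

where $x(\delta^{\rm in}(v))$ and $x(\delta^{\rm out}(v))$ are the total values of $x$ on the arcs entering and leaving $v$.

### 1.2 Single source unsplittable flows

An *unsplittable flow* $y$, a notion due to Kleinberg [5], consists of one $s$-$t_i$-path $P_i^y$ for each commodity $i$. Its value on an arc $a$ is $y_a:=\sum_{i:\,a\in P_i^y}d_i$.

Our main subject is the following theorem of Morell and Skutella [9, Theorem 3], which we state with a strict inequality.

**Theorem 1** *For every flow $x$ in an acyclic digraph, there is an unsplittable flow $y$ with*

$$
y_a>x_a-d_{\max}\qquad\text{for all }a\in A.
$$

Its counterpart for upper bounds is the theorem of Dinitz, Garg, and Goemans [4].

**Theorem 2** *For every flow $x$ in an acyclic digraph, there is an unsplittable flow $y$ with*

$$
y_a<x_a+d_{\max}\qquad\text{for all }a\in A.
$$

### 1.3 Related literature

We know of two earlier approaches to these theorems.

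The algorithm of Dinitz et al. [4] moves destinations towards the source and augments flow along alternating cycles. The backward arcs of these cycles are *singular*, meaning that no branching is reachable from their heads. An augmentation stops when an arc runs empty or when the flow on a backward arc reaches a demand. Singular and non-singular arcs have different moving rules, and correctness rests on an invariant about *regular* and *irregular* destinations [4, Lemma 3.2]. Rohwedder and Svensson observed that augmenting in the opposite direction, with all other steps unchanged, gives Theorem 1. Their observation is reported by Debgupta, Morell, and Skutella [3, Sect. 3.3]; see also [8, 11].

Morell and Skutella [9] start from an arbitrary unsplittable flow and reroute initial segments of its paths. They analyze the flows obtainable by sequences of such steps through nested extremal choices. This takes one page for Theorem 2. For Theorem 1 they use a different rerouting rule and three auxiliary results [9, Proposition 1, Lemmas 2 and 3]. No polynomial bound on the number of steps is obtained.

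The two theorems cannot be merged: Bérczi, Liu, Reis, and Tarnawski [1] give a flow $x$ for which no unsplittable flow satisfies $|y_a-x_a|\le d_{\max}$ on all arcs. Goemans' conjectured cost version of Theorem 2 is also false, by an example of Rybin; see [10].

### 1.4 Contribution and outline

In Sect. 2 we prove Theorems 1 and 2 together and from first principles. We subdivide the arcs and ask for bounds at nodes only. Each commodity can then keep a sink of its own throughout the argument, and one walk always finds a way to shrink the instance. There are no singular arcs, no irregular destinations, no demand thresholds in the augmentation, and no sequences of reroutings. The induction hypothesis is just the node version of the theorems.

Several ingredients are borrowed. Alternating cycles and the movement of destinations towards the source come from [4], and reversing the augmentation for lower bounds is the idea of Rohwedder and Svensson. The cycles we use, and the absorption of a node into a sink, correspond to the *sawtooth cycles* and *node aggregation* in the confluent flow algorithm of Chen et al. [2], which also works with node loads. For bipartite instances, rounding by cycles and leaves is familiar from Lenstra, Shmoys, and Tardos [7]. To our knowledge, the new point is that in the node formulation a sink with a single incoming arc can always be pulled back, by the same operation that absorbs a node. This removes the bookkeeping of [4] for both bounds.

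In Sect. 3 we read off two consequences of the proof. The first contains the refinements stated in [9, Corollaries 1 and 2].

**Corollary 1** *In Theorem 1, $y$ can be chosen such that every arc $a$ with $y_a<x_a$ satisfies $y_a+d_i>x_a$ for some commodity $i$ that does not use $a$, although $a$ lies on an $s$-$t_i$-path. In Theorem 2, $y$ can be chosen such that every arc $a$ with $y_a>x_a$ satisfies $y_a-d_i<x_a$ for some commodity $i$ that uses $a$.*

**Corollary 2** *For rational input, each of the two unsplittable flows in Corollary 1 can be computed in polynomial time.*

Polynomial-time algorithms for Theorems 1 and 2 were known before [3, 4]. The results of [9, Sect. 4] on simultaneous bounds are not treated here.

### 1.5 Preliminaries

An instance is in *terminal form* if $t_1,\dots,t_k$ are pairwise distinct and have no outgoing arcs. We then call these nodes *terminals*, and we call all other nodes except $s$ *inner nodes*. The *load* of an inner node $v$ under a flow $x$ is

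$$
x(v):=x(\delta^{\rm in}(v))=x(\delta^{\rm out}(v)).
$$

For an unsplittable flow $y$, the load $y(v)$ is the total demand of the commodities whose paths visit $v$.

## 2 A short proof of both bounds

The sign $\sigma$ in the following lemma is $-1$ for lower bounds and $+1$ for upper bounds.

**Lemma 1** *Let $x$ be a flow in an acyclic instance in terminal form, and let $\sigma\in\{-1,+1\}$. There is an unsplittable flow $y$ with*

$$
\sigma\bigl(y(v)-x(v)\bigr)<d_{\max}\qquad\text{for all inner nodes }v. \tag{1}
$$

*Proof* We use induction on the *size* of the instance, defined as the number of arcs plus the number of pairs $(v,i)$ such that $t_i$ is reachable from the inner node $v$. We may delete all arcs without flow. If no arc enters an inner node, all loads are zero, and we route each commodity along an arc from $s$ to its terminal.

Otherwise, tracing flow backwards, we find an arc from $s$ to an inner node. Start a walk along this arc and continue by the following rule:

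> *Leave an inner node forward along an outgoing arc, and leave a terminal backward along an incoming arc, but never use the arc on which you have just arrived.*

Stop as soon as a node is visited for the second time or the rule cannot be followed.

**Case 1: a node is repeated.** The walk has closed a cycle. Since $D$ is acyclic, this cycle has both forward and backward arcs. Subtract $\sigma\varepsilon$ from $x$ on its forward arcs and add $\sigma\varepsilon$ on its backward arcs, with $\varepsilon>0$ as large as nonnegativity allows. The result is a flow $x'$ that vanishes on some arc. Delete that arc, and let $y$ be given by induction for $x'$.

The head of every backward arc is a terminal. So the inflow of an inner node $v$ changes only on forward arcs, and $\sigma x'(v)\le\sigma x(v)$. Hence

$$
\sigma\bigl(y(v)-x(v)\bigr)\le\sigma\bigl(y(v)-x'(v)\bigr)<d_{\max}. \tag{2}
$$

**Case 2: the walk is stuck.** If it is stuck at a terminal, it arrived along the only arc entering that terminal. This arc comes from an inner node, as $s$ was left only in the first step. If it is stuck at an inner node, which has an outgoing arc by flow conservation, it arrived backward along the only such arc. Either way, there is an arc $e=(z,t_i)$ from an inner node to a terminal such that

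- (a) $e$ is the only arc entering $t_i$, or
- (b) $e$ is the only arc leaving $z$, and (a) fails.

We let the flow on $e$ bypass $z$. Since $x_e\le x(z)$, we can select arcs entering $z$ with total flow exactly $x_e$, after splitting at most one arc into two parallel arcs that share its flow. Redirect the selected arcs to end at $t_i$, and delete $e$. This gives an acyclic instance in terminal form with a flow $x'$ for the same demands. We have $x'(z)=x(z)-x_e$, and all other loads are unchanged.

The new instance is smaller. It has no more arcs than before, no node reaches a node that it did not reach before, and $z$ no longer reaches $t_i$. Indeed, in (a) all arcs entering $t_i$ now start at predecessors of $z$ in $D$, and in (b) no arc leaves $z$.

Let $y'$ be given by induction for $x'$. If $P_i^{y'}$ ends with a redirected arc $(p,t_i)$, replace that arc by the original arc $(p,z)$ followed by $e$. Together with the other paths, this gives an unsplittable flow $y$ in $D$. At inner nodes $v\ne z$ we have $y(v)=y'(v)$ and $x(v)=x'(v)$, so (1) holds there. It remains to check $z$.

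In (a), we have $x_e=d_i$, and $P_i^{y'}$ must end with a redirected arc. Thus $y(z)=y'(z)+d_i$ and $x(z)=x'(z)+d_i$, so (1) carries over.

In (b), only commodity $i$ can visit $z$, so $y(z)\in\{0,d_i\}$. Also $0<x(z)=x_e<d_i$, because another arc carries flow into $t_i$. Thus $|y(z)-x(z)|<d_i\le d_{\max}$. ∎

*Proof of Theorems 1 and 2* Subdivide each arc $a$ by a new node $v_a$, with flow $x_a$ on both halves. For each commodity $i$, add a new destination $t_i'$ and an arc $(t_i,t_i')$ with flow $d_i$. The resulting instance is acyclic and in terminal form. Its unsplittable flows correspond to those of $D$, with $x(v_a)=x_a$ and $y(v_a)=y_a$. Apply Lemma 1, with $\sigma=-1$ for Theorem 1 and with $\sigma=+1$ for Theorem 2. ∎

## 3 Refined bounds and running time

Both corollaries concern the flow $y$ constructed in Sect. 2.

*Proof of Corollary 1* In the setting of Lemma 1, call $\sigma(y(v)-x(v))$ the *error* at the inner node $v$. Call commodity $j$ a *witness* for $v$ if

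- $t_j$ is reachable from $v$,
- the error at $v$ is less than $d_j$, and
- $P_j^y$ visits $v$ if $\sigma=+1$, and avoids $v$ if $\sigma=-1$.

We show by the same induction that every inner node with positive error has a witness. In the base case all errors are zero. In both reductions, reachability in the smaller instance implies reachability in the original one.

In Case 1 the paths are unchanged, and by (2) the error with respect to $x$ is at most the error with respect to $x'$. So a node with positive error inherits a witness.

In Case 2, a node $v\ne z$ has the same error and is visited by the same commodities in both instances, so it keeps its witness. In (a), the error at $z$ is unchanged too. A witness for $z$ in the smaller instance differs from $i$, since $z$ does not reach $t_i$ there. Its path is therefore unchanged, and it remains a witness. In (b), positive error at $z$ means $y(z)=d_i$ if $\sigma=+1$, and $y(z)=0$ if $\sigma=-1$. Then $i$ is a witness.

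Now apply this to the nodes $v_a$. For the first statement, note that $y_a<x_a$ implies $x_a>0$. So $a$ is reachable from $s$ and lies on a path from $s$ to the destination of its witness. ∎

*Proof of Corollary 2* After arcs without flow are deleted, the subdivided instance has at most $2|A|+k$ arcs and at most $2|A|$ inner nodes that are not isolated. Its size, and hence the number of reductions, is $O(k|A|)$. The number of arcs never grows. So each reduction, including the walk and the later repair of a path, takes $O(|A|+k)$ operations.

Flow values are only added, subtracted, and compared. They remain integer multiples of $1/q$, where $q$ is a common denominator of the input. By acyclicity they never exceed $\sum_i d_i$. Hence all numbers have polynomial encoding length. ∎

## 4 Conclusion

The proof shows where the choice between lower and upper bounds is made. Bypassing a node causes an error of less than one demand in absolute value, and does so at most once per node. The sign matters only for the cycles, each of which moves all affected loads in a direction that we are free to choose.

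By [1], no sequence of such choices can always keep $|y_a-x_a|\le d_{\max}$ on all arcs. For acyclic digraphs, Kumar and Swamy [6] achieve a two-sided error of $O(\log k)\cdot d_{\max}$. It would be interesting to know whether a suitable choice of cycles and directions achieves $O(d_{\max})$.
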